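\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\Real{\mathbb{R}}
\def\PD{\mathrm{PD}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\be{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Bregman quasi-Newton Updates with Arbitrary Potentials:\\
Global and Superlinear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanamori and Ohara derived a family of self-scaling BFGS updates from the Bregman
divergence of a potential $V$. They proved convergence on uniformly convex functions when
$\nu(z)=-zV'(z)$ lies between two positive constants, a hypothesis that excludes every
power potential except the one giving BFGS itself. We remove this hypothesis. For every
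potential, the method with Wolfe steps converges on uniformly convex functions with
Lipschitz gradient, and we bound its rate. If the Hessian is H\"older continuous at the
minimizer, the unit step is eventually admissible and gives Q-superlinear convergence.
For convex functions that are only bounded below, we determine exactly which potentials
guarantee convergence: they are those for which $\int_0^1 dz/(z\sqrt{\nu(z)})$ diverges.
The main tool applies to self-scaling BFGS with arbitrary scaling factors. It says that
the number of steps needed to halve the optimality gap is polylogarithmic in the range of
the normalized Hessian approximations.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns the problem
\begin{align*}
 \text{minimize}\ f(x),\quad x\in\Real^n,
\end{align*}
where $n\geq2$ and $f$ is continuously differentiable. Write $f_k=f(x_k)$ and
$g_k=\nabla f(x_k)$. A quasi-Newton method keeps a positive definite matrix $B_k$ and
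computes
\begin{align*}
 s_k=x_{k+1}-x_k=-\alpha_kB_k^{-1}g_k,\qquad y_k=g_{k+1}-g_k .
\end{align*}
The step length $\alpha_k>0$ is any number satisfying the Wolfe conditions
\begin{align}
 \label{eqn:wolfe}
 f_{k+1}\leq f_k+c_1g_k^\top s_k,\qquad g_{k+1}^\top s_k\geq c_2g_k^\top s_k,
\end{align}
with fixed $0<c_1<c_2<1$. The self-scaling BFGS update with factor $\theta_k>0$ is
\begin{align}
 \label{eqn:self-scaling}
 B_{k+1}=\theta_k\bigg(B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}\bigg)
 +\frac{y_ky_k^\top}{s_k^\top y_k},
\end{align}
and $\theta_k=1$ gives BFGS.

Fletcher \cite{fletcher} characterized BFGS by a variational problem. Kanamori and Ohara
\cite{KO1,KO2} replaced his objective by the Bregman divergence of $V(\det B)$. The
result is the $V$-BFGS update, which is \eqref{eqn:self-scaling} with
\begin{align}
 \label{eqn:theta}
 \theta_k=\frac{\nu(\det B_{k+1})}{\nu(\det B_k)},\qquad \nu(z)=-zV'(z).
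\end{align}
Their convergence theorem \cite[Theorem 3]{KO2} states that $x_k$ tends to the minimizer
of a uniformly convex $C^2$ function if $0<L_1\leq\nu\leq L_2$. This hypothesis keeps the
products $\theta_0\cdots\theta_k$ between two positive constants, so that the argument of
Byrd and Nocedal \cite{BN} for BFGS carries over. It fails for the principal example of
\cite{KO2}, the power potential with $\nu(z)=z^\gamma$ and $\gamma\neq0$. No rate of
convergence is given there.

Much more is known for particular scalings. For BFGS, Powell \cite{powell} proved global
convergence on convex functions, and superlinear convergence at a nondegenerate minimizer.
Explicit rates were found by Rodomanov and Nesterov \cite{RN}, by Jin, Jiang and Mokhtari
\cite{JJM} and, without uniform convexity, by Ding et al.\ \cite{DJYZ}. Nocedal and Yuan
\cite{NY} proved global convergence on convex functions for the factor
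$\theta_k=s_k^\top y_k/s_k^\top B_ks_k$ of Oren and Luenberger \cite{OL}, and showed that
its search directions need not be well scaled. Al-Baali \cite{albaali} treated a
restricted class with $\theta_k\leq1$. These results do not cover \eqref{eqn:theta},
where the factors may lie on both sides of one and have no a priori bound. A variational
derivation does not by itself ensure convergence: Liu et al.\ \cite{DFP} showed that DFP
with Wolfe steps can fail on uniformly convex functions.

Our aim is to settle the convergence of $V$-BFGS for all potentials. The results are
listed in Table \ref{tbl:summary}. The proofs use three ingredients: a Lyapunov function
adapted to $V$, a one-step bound for the smallest eigenvalue of the Hessian approximation
on the hyperplane orthogonal to the gradient, and a bound on how long any self-scaling
BFGS method can stall.

\begin{table}[tb]
\caption{Conditions on the potential under which each property is established.}
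\label{tbl:summary}
\centering\small\vspace*{2mm}
\begin{tabular}{l|l|c|c}
 objective & property & \cite{KO2} & this paper\\\hline
 uniformly convex & $x_k\to x^*$ & $L_1\leq\nu\leq L_2$ & every $V$, with a rate\\\hline
 and H\"older Hessian & Q-superlinear & not treated & every $V$\\\hline
 convex & $\liminf\|g_k\|=0$ & not treated &
 iff $\int_0^1\frac{dz}{z\sqrt{\nu(z)}}=\infty$
\end{tabular}
\end{table}

Section \ref{sec:potential} recalls potentials and normalizes the update. Global
convergence is proved in Section \ref{sec:global}. Section \ref{sec:superlinear} treats
superlinear convergence and the influence of line search errors, and Section
\ref{sec:convex} treats convex objectives. Section \ref{sec:conclusion} lists open
questions. Two longer proofs are given in the appendices.

We use the following notation. The set of symmetric positive definite matrices of order
$n$ is $\PD(n)$, the semidefinite order is $\preceq$, and $\|\cdot\|$ is the Euclidean or
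spectral norm. We write $X\lesssim Y$ if $X\leq CY$ with a constant $C$ depending only on
$n,c_1,c_2$ and the numbers $m,M$ of Section \ref{sec:global}, and $X\asymp Y$ if
$X\lesssim Y\lesssim X$. Constants in $O(\cdot)$ may depend on the run. A {\em window} is
a nonempty interval $\cI=[k,l]$ of iteration indices. It has $\#\cI=l-k+1$ indices, and
its steps are $k,\ldots,l-1$. We assume $g_k\neq0$ for all $k$, since otherwise the method
stops at a stationary point.

\section{Potential Functions and the Normalized Update}
\label{sec:potential}
\begin{definition}[potential function \cite{KO2}]
 A strictly convex, decreasing $C^3$ function $V:(0,\infty)\to\Real$ is a potential if
 $\nu(z)=-zV'(z)$ and $\beta(z)=z\nu'(z)/\nu(z)$ satisfy $\nu>0$, $\beta<1/n$ and
 $\lim_{z\to+0}z/\nu(z)^{n-1}=0$.
\end{definition}
For a potential, $V(\det P)$ is strictly convex on $\PD(n)$, and its Bregman divergence is
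\begin{align}
 \label{eqn:DV}
 D_V(P,Q)=V(\det P)-V(\det Q)+\nu(\det Q)\big(\tr(Q^{-1}P)-n\big)\geq0 .
\end{align}
We use the following result \cite[Theorem 1]{KO2}. If $B_k\in\PD(n)$ and
$s_k^\top y_k>0$, then $D_V(B,B_k)$ has a unique minimizer $B_{k+1}$ on
$\{B\in\PD(n)\mid Bs_k=y_k\}$, and it satisfies \eqref{eqn:self-scaling} and
\eqref{eqn:theta}. These two equations have no other solution in $\PD(n)$. Indeed, taking
determinants fixes the value at $\det B_{k+1}$ of the strictly increasing function
$z/\nu(z)^{n-1}$.

\begin{example}[power potential \cite{KO2}]
 \label{example:power}
 Let $V(z)=(1-z^\gamma)/\gamma$ with $\gamma<1/n$, where $\gamma=0$ means $-\log z$. Then
 $\nu(z)=z^\gamma$ and
 $\theta_k=(s_k^\top y_k/s_k^\top B_ks_k)^{\gamma/(1-(n-1)\gamma)}$. BFGS is the case
 $\gamma=0$. The Oren--Luenberger factor corresponds to the excluded value $\gamma=1/n$.
\end{example}

As in \cite{KO2}, we divide out the accumulated scaling. For any self-scaling method
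choose $\nu_k>0$ with $\theta_k=\nu_{k+1}/\nu_k$, and put
\begin{align*}
 z_k=\det B_k,\qquad A_k=\frac{B_k}{\nu_k},\qquad w_k=\frac1{\nu_{k+1}},\qquad
 a_k=\frac1{g_k^\top A_k^{-1}g_k}.
\end{align*}
For $V$-BFGS we always take $\nu_k=\nu(z_k)$. Since $A_ks_k$ is parallel to $g_k$, the
update \eqref{eqn:self-scaling} becomes
\begin{align}
 \label{eqn:A}
 A_{k+1}=A_k'+w_k\frac{y_ky_k^\top}{s_k^\top y_k},\qquad
 A_k':=A_k-a_kg_kg_k^\top\succeq0,\qquad A_k's_k=0 .
\end{align}
Define $r_k=\det A_k/\det A_{k+1}$ and $\pi_k=(g_k^\top s_k)^2/s_k^\top y_k$. The
determinant formula for BFGS and the definition of $a_k$ give
\begin{align}
 \label{eqn:r}
 w_kr_k=\frac{s_k^\top A_ks_k}{s_k^\top y_k}=a_k\pi_k,\qquad
 \lambda_{\min}(A_k)\leq a_k\|g_k\|^2\leq\tr A_k .
\end{align}
The Wolfe conditions give
\begin{align}
 \label{eqn:pi}
 s_k^\top y_k\geq(1-c_2)|g_k^\top s_k|,\qquad \pi_k\leq\frac{f_k-f_{k+1}}{c_1(1-c_2)}.
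\end{align}
Finally, for a potential we set
\begin{align*}
 \sigma(z)=z^{1/n}/\nu(z).
\end{align*}
The condition $\beta<1/n$ says that $\sigma'>0$. For $V$-BFGS we have
$\sigma(z_k)=(\det A_k)^{1/n}$.

\section{Convergence Analysis}
\label{sec:global}
We work with two assumptions on the objective function.
\begin{assumption}
 \label{ass:convex}
 The function $f$ is continuously differentiable and bounded below. The set
 $\mathcal{L}=\{x\mid f(x)\leq f(x_0)\}$ is convex, and there is $M>0$ such that
 \begin{align*}
  \|\nabla f(x)-\nabla f(x')\|^2\leq M(x-x')^\top(\nabla f(x)-\nabla f(x')),
  \qquad x,x'\in\mathcal{L}.
 \end{align*}
\end{assumption}
\begin{assumption}
 \label{ass:uniform}
 Assumption \ref{ass:convex} holds, and there is $m>0$ such that
 \begin{align*}
  (x-x')^\top(\nabla f(x)-\nabla f(x'))\geq m\|x-x'\|^2,\qquad x,x'\in\mathcal{L}.
 \end{align*}
\end{assumption}
Assumption \ref{ass:convex} holds for every convex function that is bounded below and has
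a Lipschitz gradient. Assumption \ref{ass:uniform} follows from the hypothesis of
\cite{KO2}, that $\mathcal{L}$ is convex and $mI\preceq\nabla^2f\preceq MI$ on it, by
integrating the Hessian along segments.

Under Assumption \ref{ass:uniform} there is a unique minimizer $x^*$, and
\begin{align}
 \label{eqn:strong}
 f(x')\geq f(x)+\nabla f(x)^\top(x'-x)+\frac m2\|x'-x\|^2,\qquad x,x'\in\mathcal{L}.
\end{align}
Put $\Delta_k=f_k-f(x^*)$. From \eqref{eqn:wolfe} and \eqref{eqn:strong} we get
$\frac m2\|s_k\|^2\leq|g_k^\top s_k|\leq M\|s_k\|^2/(1-c_2)$ and
$c_1|g_k^\top s_k|\leq f_k-f_{k+1}\leq|g_k^\top s_k|$. Hence
\begin{gather}
 \label{eqn:step-sizes}
 f_k-f_{k+1}\asymp|g_k^\top s_k|\asymp s_k^\top y_k\asymp\|s_k\|^2\asymp\|y_k\|^2 .
\end{gather}
We also have the usual relations
\begin{gather}
 \label{eqn:gap-sizes}
 2m\Delta_k\leq\|g_k\|^2\asymp\Delta_k\asymp\|x_k-x^*\|^2 .
\end{gather}
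From now on let $q=2^{n+1}-4$. Our main result places no condition on the potential.

\begin{theorem}[global convergence]
 \label{theorem:global}
 Let $V$ be any potential, let $B_0\in\PD(n)$, and suppose Assumption \ref{ass:uniform}.
 Then the $V$-BFGS iterates converge to $x^*$. More precisely, there is $c>0$ such that
 \begin{align*}
  \Delta_k\leq\Delta_0\exp\big(1-c\,k^{1/(q+1)}\big),\qquad k\geq0 .
 \end{align*}
 The constant $c$ depends only on $V,B_0,n,m,M,c_1$ and $c_2$.
\end{theorem}

We measure small eigenvalues on the hyperplane orthogonal to the gradient. Define
$\kappa_k$ by
\begin{align*}
 1/\kappa_k=\min\{v^\top A_kv\mid \|v\|=1,\ g_k^\top v=0\}.
\end{align*}
The next theorem makes no use of a potential.

\begin{theorem}[length of a stall]
 \label{theorem:stall}
 Suppose Assumption \ref{ass:uniform}, and consider \eqref{eqn:self-scaling} with
 arbitrary factors $\theta_k>0$. If the window $\cI=[k_0,k_1]$ satisfies
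 $\Delta_{k_1}\geq\Delta_{k_0}/2$, then
 \begin{align*}
  \#\cI\lesssim L^q,\qquad
  L=1+\log\Big(\max_{k\in\cI}\|A_k\|\cdot\max_{k\in\cI}\kappa_k\Big).
 \end{align*}
\end{theorem}
Appendix \ref{appendix:stall} contains the proof. To deduce Theorem \ref{theorem:global},
we show that $\|A_k\|$ and $\kappa_k$ are bounded by a constant times a power of
$\Delta_0/\Delta_k$. For $K>0$ define
\begin{align*}
 h_K(z)=n\int_{(2K)^n}^zt^{-1/n}\sigma'(t)\,dt,\qquad
 \Phi_k^K=\tr A_k-Kh_K(z_k).
\end{align*}
For $\nu=1$ this is, up to an additive constant, the function $\tr B_k-K\log\det B_k$ of
\cite{BN}. Since $t^{-1/n}$ decreases and $\sigma$ increases, all $z,z'>0$, in either
order, satisfy
\begin{align}
 \label{eqn:h}
 n(z')^{-1/n}\big(\sigma(z')-\sigma(z)\big)\leq h_K(z')-h_K(z)
 \leq nz^{-1/n}\big(\sigma(z')-\sigma(z)\big).
\end{align}

\begin{lemma}
 \label{lemma:lyapunov}
 For $V$-BFGS we have $\Phi_k^K\geq\frac12\tr A_k$ and
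 \begin{align}
  \label{eqn:Phi-general}
  \Phi_{k+1}^K-\Phi_k^K\leq-a_k\|g_k\|^2+w_k\frac{\|y_k\|^2}{s_k^\top y_k}
  +Knw_k(r_k^{1/n}-1).
 \end{align}
 Under Assumption \ref{ass:convex}, the sequence $\Phi_k:=\Phi_k^M$ satisfies
 \begin{align}
  \label{eqn:Phi}
  \Phi_{k+1}\leq\Phi_k-a_k\big(\|g_k\|^2-M\pi_k\big).
 \end{align}
 Under Assumption \ref{ass:uniform}, with $C_0=M/(2mc_1(1-c_2))$,
 \begin{align}
  \label{eqn:Phi-gap}
  \Phi_{k+1}\leq\Phi_k+C_0\tr(A_k)\log\frac{\Delta_k}{\Delta_{k+1}},\qquad
  \tr A_k\leq2\Phi_0\Big(\frac{\Delta_0}{\Delta_k}\Big)^{2C_0}.
 \end{align}
\end{lemma}
\begin{proof}
 The upper bound in \eqref{eqn:h} with $z=(2K)^n$ gives
 $Kh_K(z_k)\leq\frac n2(\det A_k)^{1/n}\leq\frac12\tr A_k$. The lower bound gives
 $h_K(z_{k+1})-h_K(z_k)\geq nw_k(1-r_k^{1/n})$. Together with the trace of
 \eqref{eqn:A}, this proves \eqref{eqn:Phi-general}. To obtain \eqref{eqn:Phi}, use
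 $\|y_k\|^2\leq Ms_k^\top y_k$, the inequality $n(r^{1/n}-1)\leq r-1$, and \eqref{eqn:r}.

 By \eqref{eqn:r}, \eqref{eqn:pi} and \eqref{eqn:gap-sizes},
 \begin{align*}
  Ma_k\pi_k\leq C_0\tr(A_k)\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}
  \leq C_0\tr(A_k)\log\frac{\Delta_k}{\Delta_{k+1}} .
 \end{align*}
 This is the first part of \eqref{eqn:Phi-gap}. As $\tr A_k\leq2\Phi_k$, it implies
 $\Phi_{k+1}\leq\Phi_k(\Delta_k/\Delta_{k+1})^{2C_0}$, which gives the second part.
\end{proof}

\begin{lemma}
 \label{lemma:kappa}
 Suppose Assumption \ref{ass:uniform}, and let the factors $\theta_k>0$ be arbitrary.
 Then
 \begin{align}
  \label{eqn:kappa}
  \kappa_{k+1}\leq\kappa_k+\frac{4M}{m^2w_k},\qquad
  \det A_k\leq\frac{(\tr A_k)^{n-1}}{\kappa_k}.
 \end{align}
 Moreover, every $\kappa\geq\kappa_k$ satisfies
 \begin{align}
  \label{eqn:z-lower}
  1\leq\kappa\|A_k'\|\leq\frac{z_{k+1}}{m}(w_k\kappa)^{n-1}.
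 \end{align}
\end{lemma}
\begin{proof}
 Let $g_{k+1}^\top v=0$, and write $v=v'+ts_k$ with $g_k^\top v'=0$. Then
 $y_k^\top v=-t\,g_k^\top s_k$, and \eqref{eqn:A} gives
 \begin{align*}
  v^\top A_{k+1}v=v'^\top A_kv'+w_k\pi_kt^2\geq\|v'\|^2/\kappa_k+w_k\pi_kt^2 .
 \end{align*}
 By the Cauchy--Schwarz inequality,
 \begin{align*}
  \|v\|^2\leq\big(\|v'\|+|t|\|s_k\|\big)^2
  \leq\Big(\kappa_k+\frac{\|s_k\|^2}{w_k\pi_k}\Big)v^\top A_{k+1}v .
 \end{align*}
 Since $\pi_k\geq m^2\|s_k\|^2/(4M)$, the first inequality in \eqref{eqn:kappa} follows.
 The second holds because $\lambda_{\min}(A_k)\leq1/\kappa_k$.

 The quadratic forms of $A_k'$ and $A_k$ agree on $g_k^\perp$. By the Courant--Fischer
 theorem, the $n-1$ nonzero eigenvalues of $A_k'$ are therefore at least $1/\kappa$. Let
 $p$ be their product. The adjugate of $A_k'$ is $p\,s_ks_k^\top/\|s_k\|^2$, so
 \begin{align*}
  w_k^nz_{k+1}=\det A_{k+1}=w_k\frac{s_k^\top y_k}{\|s_k\|^2}\,p
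  \geq mw_k\|A_k'\|\kappa^{-(n-2)} .
 \end{align*}
 This proves \eqref{eqn:z-lower}.
\end{proof}

The following lemma says that, while the determinant is small, $\kappa_k$ cannot double
unless the gap decreases by a fixed factor. Put $c_0=\min\{\log2,\,1/(2C_0)\}$.

\begin{lemma}
 \label{lemma:doubling}
 Consider $V$-BFGS under Assumption \ref{ass:uniform}. There is $\bar z\in(0,1]$,
 depending only on $n,m,M,c_1,c_2$, with the following property. Let $N>0$ and $k<l$
 satisfy
 \begin{align*}
  \kappa_k\leq N,\qquad N<\kappa_i\leq2N\ \ (k<i<l),\qquad \kappa_l>2N,\qquad
  z_i\leq\bar z\ \ (k<i\leq l).
 \end{align*}
 Then $\log(\Delta_{k+1}/\Delta_l)>c_0$.
\end{lemma}
\begin{proof}
 The implied constants below do not depend on $\bar z\in(0,1]$. By \eqref{eqn:z-lower}
 with $\kappa=2N$,
 \begin{align}
  \label{eqn:w-large}
  2Nw_i\geq(m/\bar z)^{1/(n-1)},\qquad k\leq i<l .
 \end{align}
 Thus \eqref{eqn:kappa} gives $\kappa_l\lesssim N$. It also gives
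 $\sum_{i=k}^{l-1}1/w_i\gtrsim N$. Since $\sum_{j\geq1}j^{-2}<\infty$, there is an index
 $i\in[k,l-1]$ such that
 \begin{align}
  \label{eqn:w-small}
  Nw_i\lesssim J^2,\qquad J:=l-i .
 \end{align}
 Put $X=J^{2(n-1)}$. Applying \eqref{eqn:z-lower} at this index, and using
 $\tr A_{i+1}\leq n\|A_i'\|+Mw_i$, we obtain
 \begin{align*}
  1/z_{i+1}\lesssim X,\qquad N\tr A_{i+1}\lesssim X .
 \end{align*}

 Suppose that the conclusion fails. Then $\log(\Delta_{i+1}/\Delta_l)\leq c_0$. Let $T$ be
 the maximum of $\tr A_t$ over $t\in[i+1,l]$, and let $t$ attain it. Summing the first
 inequality in \eqref{eqn:Phi-gap} gives $\Phi_t\leq\Phi_{i+1}+T/2$. With \eqref{eqn:h}
 this yields
 \begin{align*}
  T/2\leq\tr A_{i+1}+Mn\,z_{i+1}^{-1/n}\sigma(z_t).
 \end{align*}
 As $\kappa_t>N$, we have $\sigma(z_t)^n\leq T^{n-1}/N$ by \eqref{eqn:kappa}. Therefore
 $NT\lesssim X+X^{1/n}(NT)^{(n-1)/n}$, and so $NT\lesssim X$.

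 Theorem \ref{theorem:stall} now applies to the window $[i+1,l]$, which has $J$ indices,
 with $L\lesssim1+\log J$. It gives $J\lesssim(1+\log J)^q$, and hence $J\lesssim1$. For
 sufficiently small $\bar z$, this contradicts \eqref{eqn:w-large} and
 \eqref{eqn:w-small}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:global}]
 Fix $k$ and put $U=1+\log(\Delta_0/\Delta_k)$. By \eqref{eqn:Phi-gap}, the number
 $T=2\Phi_0e^{2C_0U}$ bounds $\tr A_i$ for all $i\leq k$. Let
 \begin{align*}
  N_0=\max\{\kappa_0,\ T^{n-1}/\sigma(\bar z)^n\}.
 \end{align*}
 If $i\leq k$ and $\kappa_i>N_0$, then $\sigma(z_i)<\sigma(\bar z)$ by
 \eqref{eqn:kappa}, so $z_i<\bar z$.

 Suppose that $\max_{i\leq k}\kappa_i>2^pN_0$ for an integer $p\geq1$. For each
 $N=2^jN_0$ with $0\leq j<p$, let $l'$ be the first index with $\kappa_{l'}>2N$, and let
 $k'$ be the last index before $l'$ with $\kappa_{k'}\leq N$. By Lemma
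 \ref{lemma:doubling}, the steps $k'+1,\ldots,l'-1$ decrease $\log\Delta_i$ by more than
 $c_0$ in total. At these steps $\kappa_i\in(N,2N]$, so different values of $j$ use
 disjoint sets of steps. Hence $pc_0\leq U$.

 It follows that $L\leq CU$ for every window in $[0,k]$, where $C$ depends only on the
 data listed in the theorem. Group the indices $i\in[0,k]$ by the value of
 $\lfloor\log_2(\Delta_0/\Delta_i)\rfloor$. This gives at most $2U$ windows, and Theorem
 \ref{theorem:stall} applies to each. Thus $k\lesssim U(CU)^q$, which is the stated
 bound. Convergence of $x_k$ follows from \eqref{eqn:gap-sizes}.
\end{proof}

Theorem \ref{theorem:global} covers all the power potentials of Example
\ref{example:power}. Theorem \ref{theorem:stall} also has a consequence for scalings that
do not come from a potential.

\begin{corollary}
 \label{cor:arbitrary}
 Under Assumption \ref{ass:uniform}, the method \eqref{eqn:self-scaling} converges to
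 $x^*$ for any positive factors with $|\log(\theta_0\cdots\theta_k)|=o(k^{1/q})$.
\end{corollary}
\begin{proof}
 We have $\|A_k\|\leq\|A_0\|+M\sum_{i<k}w_i$ and
 $\kappa_k\lesssim\kappa_0+\sum_{i<k}1/w_i$. Hence $L=o(k^{1/q})$ on $[0,k]$. If
 $\Delta_k$ had a positive limit, Theorem \ref{theorem:stall} would apply to $[k_0,k]$
 for some fixed $k_0$ and all $k\geq k_0$. It would give $k-k_0=o(k)$.
\end{proof}

\section{Superlinear Convergence and Robustness}
\label{sec:superlinear}
Near the minimizer, the scaling factors of every potential tend to one.

\begin{theorem}[superlinear convergence]
 \label{theorem:superlinear}
 In addition to the hypotheses of Theorem \ref{theorem:global}, let $f$ be $C^2$ near
 $x^*$. Put $G=\nabla^2f(x^*)$, and suppose that
 $\|\nabla^2f(x)-G\|=O(\|x-x^*\|^p)$ for some $p>0$.
 \begin{enumerate}
  \item The sequences $B_k$ and $B_k^{-1}$ are bounded, and
	\begin{align*}
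	 \sum_k(\theta_k-1)^2<\infty,\qquad
	 \sum_k\frac{\|(B_k-G)s_k\|^2}{\|s_k\|^2}<\infty .
	\end{align*}
  \item If $c_1<1/2$, then $\alpha_k=1$ satisfies \eqref{eqn:wolfe} for all large $k$. If
	moreover the unit step is taken whenever it is admissible, then
	\begin{align*}
	 S:=\sum_k\frac{\|x_{k+1}-x^*\|^2}{\|x_k-x^*\|^2}<\infty,\qquad
	 \|x_k-x^*\|\leq\Big(\frac Sk\Big)^{k/2}\|x_0-x^*\|\quad(k\geq1).
	\end{align*}
 \end{enumerate}
\end{theorem}
The proof follows the classical route through bounded deterioration \cite{BDM,BN} and the
condition of Dennis and Mor\'e \cite{DM}. The function $\Phi_k^1$ controls the large
eigenvalues, and the Bregman divergence controls the small ones. The last step, from a sum
of squares to a rate, is as in \cite{RN}.

\begin{proof}
 The change of variables $x\mapsto G^{1/2}x$ replaces $B_k$ by $G^{-1/2}B_kG^{-1/2}$ and
 $V(z)$ by the potential $V(z\det G)$. It preserves $\theta_k$, the Wolfe conditions and,
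 with other constants, the assumptions. So we may take $G=I$. For large $k$ put
 \begin{align*}
  G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt,\qquad
  \epsilon_k=\max_{0\leq t\leq1}\|\nabla^2f(x_k+ts_k)-I\|.
 \end{align*}
 Then $G_ks_k=y_k$, and $\sum_k\epsilon_k<\infty$ by Theorem \ref{theorem:global}.

 First we bound $A_k$. Let $b_k=s_k^\top A_ks_k/\|s_k\|^2$. We have
 \begin{align*}
  a_k\|g_k\|^2=\frac{\|A_ks_k\|^2}{s_k^\top A_ks_k}
  =b_k+\frac{\|A_ks_k-b_ks_k\|^2}{s_k^\top A_ks_k},
 \end{align*}
 as well as $w_kr_k=b_k(1+O(\epsilon_k))$ and
 $\|y_k\|^2/s_k^\top y_k=1+O(\epsilon_k)$. So \eqref{eqn:Phi-general} with $K=1$ gives
 \begin{align}
  \label{eqn:deterioration}
  \Phi_{k+1}^1-\Phi_k^1+\frac{\|A_ks_k-b_ks_k\|^2}{s_k^\top A_ks_k}+w_k\,\omega(r_k)
  \leq O\big(\epsilon_k(b_k+w_k)\big),
 \end{align}
 where $\omega(r)=r-1-n(r^{1/n}-1)\geq0$. Here $b_k\leq2\Phi_k^1$, and
 $w_k=O(\Phi_{k+1}^1)$ because $A_{k+1}s_k=w_ky_k$. Hence
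 $\Phi_{k+1}^1\leq(1+O(\epsilon_k))\Phi_k^1$. It follows that $\Phi_k^1$ and $A_k$ are
 bounded, and that the last two terms on the left of \eqref{eqn:deterioration} are
 summable.

 Next we bound $A_k^{-1}$. Differentiation gives $(V+n\nu)'(z)=nz^{1/n}(1/\sigma)'(z)<0$.
 Integrating from $2^{-n}$, we find a constant $C$ with
 $V(z)+n\nu(z)\leq V(1)+C+n/(2\sigma(z))$ for all $z>0$. Since
 $n/\sigma(z_k)\leq\tr A_k^{-1}$, formula \eqref{eqn:DV} shows that
 \begin{align*}
  \Psi_k:=D_V(I,B_k)+C\geq\tfrac12\tr A_k^{-1}.
 \end{align*}
 The matrix $G_k$ is feasible in the problem that defines $B_{k+1}$, whose constraint is
 affine. The first-order optimality condition therefore gives the Pythagorean identity
 for Bregman projections (compare \cite{KO1}),
 \begin{align*}
  D_V(G_k,B_k)=D_V(G_k,B_{k+1})+D_V(B_{k+1},B_k)\geq D_V(G_k,B_{k+1}).
 \end{align*}
 For $j=k,k+1$ we have
 \begin{align*}
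  D_V(G_k,B_j)-D_V(I,B_j)=V(\det G_k)-V(1)+\tr\big(A_j^{-1}(G_k-I)\big).
 \end{align*}
 Thus $\Psi_{k+1}-\Psi_k\leq2\epsilon_k(\Psi_k+\Psi_{k+1})$, and $A_k^{-1}$ is bounded.
 The identity $A_{k+1}s_k=w_ky_k$ now places $w_k$ between two positive constants. Hence
 $B_k$ and $B_k^{-1}$ are bounded.

 In particular, $z_k$ and $r_k$ stay in a compact subinterval of $(0,\infty)$. On this
 interval $\omega(r)$ is at least a positive multiple of $(r-1)^2$, so
 $\sum_k(r_k-1)^2<\infty$. Since $r_k=(\sigma(z_k)/\sigma(z_{k+1}))^n$ and $\sigma'$ is
 continuous and positive,
 \begin{align*}
  |\theta_k-1|=O(|z_{k+1}-z_k|)=O(|r_k-1|).
 \end{align*}
 Put $\delta_k=\|(B_k-I)s_k\|/\|s_k\|$. The relations
 \begin{align*}
  (B_k-I)s_k=\nu_k(A_ks_k-b_ks_k)+(\nu_kb_k-1)s_k,\qquad
  \nu_kb_k=\frac{r_k}{\theta_k}\big(1+O(\epsilon_k)\big)
 \end{align*}
 show that $\sum_k\delta_k^2<\infty$. This proves the first part.

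 The direction $d_k=-B_k^{-1}g_k$ tends to zero and satisfies
 $\|g_k+d_k\|=\delta_k\|d_k\|$. By Taylor's formula,
 \begin{align*}
  f(x_k+d_k)-f_k=\big(\tfrac12+o(1)\big)g_k^\top d_k,\qquad
  \nabla f(x_k+d_k)^\top d_k=o(|g_k^\top d_k|).
 \end{align*}
 So the unit step is eventually admissible if $c_1<1/2$. For a unit step,
 $g_{k+1}=(G_k-B_k)s_k$, and hence $\|g_{k+1}\|=O((\epsilon_k+\delta_k)\|g_k\|)$. By
 \eqref{eqn:gap-sizes} we get $S<\infty$. The last bound is the inequality between the
 geometric and arithmetic means of the first $k$ terms of $S$.
\end{proof}

The strict inequality $\beta<1/n$ was used to pass from $r_k$ to $\theta_k$, and it
cannot be relaxed to $\beta\leq1/n$. For $\beta\equiv1/n$, Nocedal and Yuan \cite{NY}
constructed a run in which the step lengths needed for a superlinear rate tend alternately
to $2$ and $1/2$.

Theorem \ref{theorem:superlinear} also complements the robustness analysis of \cite{KO2}.
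Replace $s_k$ by $(1+\varepsilon)s_k$ and change $y_k$ accordingly. The derivatives of
$B_{k+1}$ and $H_{k+1}=B_{k+1}^{-1}$ at $\varepsilon=0$ are the influence functions
$\dot B_{k+1}$ and $\dot H_{k+1}$. Kanamori and Ohara showed that their supremum over all
$B_k\in\PD(n)$ is in general infinite, except for $\dot B_{k+1}$ in standard BFGS. Along
a run, however, the influences are summable.

\begin{corollary}
 Under the hypotheses of Theorem \ref{theorem:superlinear}, there is $k_0$ such that
 $\sum_{k\geq k_0}(\|\dot B_{k+1}\|+\|\dot H_{k+1}\|)<\infty$.
\end{corollary}
\begin{proof}
 Drop the index on $s_k$ and $y_k$, and put $u=\nabla^2f(x_{k+1})s-y$. The formula of
 \cite[Appendix C.1]{KO2} reads
 \begin{align*}
  \dot B_{k+1}=\frac{u^\top s}{s^\top y}\,\frac{\beta(z_{k+1})}{1-(n-1)\beta(z_{k+1})}
  \Big(B_{k+1}-\frac{yy^\top}{s^\top y}\Big)+\frac{yu^\top+uy^\top}{s^\top y}
  -\frac{u^\top s}{(s^\top y)^2}yy^\top .
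 \end{align*}
 The fraction containing $\beta$ has modulus at most one, and $\|u\|=O(\epsilon_k\|s\|)$.
 Since $B_{k+1}$ and $H_{k+1}$ are bounded, both $\dot B_{k+1}$ and
 $\dot H_{k+1}=-H_{k+1}\dot B_{k+1}H_{k+1}$ are $O(\epsilon_k)$.
\end{proof}

\section{Convergence without Uniform Convexity}
\label{sec:convex}
Under Assumption \ref{ass:convex}, standard BFGS satisfies $\liminf\|g_k\|=0$
\cite{powell,DJYZ}. This property does depend on the potential, and the next theorem gives
the exact condition.

\begin{theorem}[convex objectives]
 \label{theorem:convex}
 Let $n\geq2$ and $0<c_1<c_2<1$, and let $V$ be a potential. Consider the condition
 \begin{align}
  \label{eqn:integral}
  \int_0^1\frac{dz}{z\sqrt{\nu(z)}}=\infty .
 \end{align}
 \begin{enumerate}
  \item If \eqref{eqn:integral} holds, then every $V$-BFGS run under Assumption
	\ref{ass:convex} satisfies $\liminf_k\|g_k\|=0$.
  \item If \eqref{eqn:integral} fails, then there are a convex $C^\infty$ function that
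	is bounded below and has a bounded Hessian, and a $V$-BFGS run on it with
	$\|g_k\|\geq1$ for all $k$. The steps satisfy \eqref{eqn:wolfe} and the strong
	Wolfe condition $|g_{k+1}^\top s_k|\leq c_2|g_k^\top s_k|$.
 \end{enumerate}
\end{theorem}
We prove the first part here. The construction for the second is in Appendix
\ref{appendix:example}.

\begin{proof}[Proof of the first part]
 Suppose that $\inf_k\|g_k\|>0$. By \eqref{eqn:pi} we have $\sum_k\pi_k<\infty$, so
 \eqref{eqn:Phi} gives $\Phi_{k+1}\leq\Phi_k-a_k\|g_k\|^2/2$ for large $k$. Thus $A_k$ is
 bounded, and $\sum_ka_k\|g_k\|^2$ and $\sum_ka_k$ are finite. By \eqref{eqn:r},
 $\lambda_{\min}(A_k)\to0$, and hence $\sigma(z_k)\to0$. As $\sigma$ is positive and
 increasing, we conclude that $z_k\to0$ and $\sigma(+0)=0$.

 Define the decreasing function
 \begin{align*}
  F(z)=2n\int_z^1t^{-1/(2n)}(\sqrt\sigma)'(t)\,dt
  =\int_z^1\frac{dt}{t\sqrt{\nu(t)}}+\frac{2n}{\sqrt{\nu(1)}}-\frac{2n}{\sqrt{\nu(z)}} .
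 \end{align*}
 The monotonicity argument used for \eqref{eqn:h}, followed by \eqref{eqn:r}, gives
 \begin{align*}
  F(z_{k+1})-F(z_k)&\leq2n\,z_{k+1}^{-1/(2n)}
  \big(\sqrt{\sigma(z_k)}-\sqrt{\sigma(z_{k+1})}\big)\\
  &=2n\sqrt{w_k}\,\big(r_k^{1/(2n)}-1\big)\leq2\sqrt{w_kr_k}\leq a_k+\pi_k .
 \end{align*}
 Hence $F(+0)<\infty$. Since $\sigma(+0)=0$, we also have
 \begin{align*}
  F(+0)-F(z)\geq2n\,z^{-1/(2n)}\sqrt{\sigma(z)}=2n/\sqrt{\nu(z)} .
 \end{align*}
 Therefore $\int_z^1dt/(t\sqrt{\nu(t)})\leq F(+0)$ for all $z\in(0,1)$, contrary to
 \eqref{eqn:integral}.
\end{proof}

\begin{example}
 Condition \eqref{eqn:integral} holds whenever $\nu$ is bounded above near zero, and so
 for all potentials covered by \cite[Theorem 3]{KO2}. A power potential satisfies it
 exactly when $\gamma\geq0$. Thus BFGS lies on the boundary of the convergent part of the
 power family. If $\nu(z)=(\log(1/z))^p$ near zero, the condition is $p\leq2$.
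\end{example}

\section{Concluding Remarks}
\label{sec:conclusion}
On uniformly convex functions, the conditions that define a potential are already enough
for global convergence of $V$-BFGS. With a H\"older condition on the Hessian they also
give superlinear convergence. On convex functions, convergence is decided by the
behaviour of $\nu$ near zero through \eqref{eqn:integral}.

Several questions remain. The exponent $1/(q+1)$ in Theorem \ref{theorem:global} is very
small in high dimension, and we do not claim that it is sharp. For BFGS itself a linear
rate is known \cite{JJM}, and we do not know whether every potential gives one under
Assumption \ref{ass:uniform} alone. The counterexample in Theorem \ref{theorem:convex}
has unbounded level sets, so a weaker condition may suffice when they are bounded.
Finally, our results do not extend to all $V$-DFP updates, in view of \cite{DFP}. It
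would be interesting to know whether some potential makes $V$-DFP globally convergent.

\appendix

\section{Proof of Theorem \ref{theorem:stall}}
\label{appendix:stall}
The eigenvalues of $A_k$ interlace those of its restriction to $g_k^\perp$. We pass to
smaller and smaller windows on which these eigenvalues, taken from the largest downwards,
are constant up to a fixed factor. The last window can contain only a bounded number of
steps. Elementary symmetric functions of the inverse BFGS matrices were used for
nonsmooth problems by Xie \cite{xie}, and the identity \eqref{eqn:energy} below is a
weighted form of Lemma 2 of that paper.

We write $W(k,l)=\sum_{i=k}^{l-1}w_i$. The constants $c,C>0$ in this appendix depend only
on $n,m,M,c_1,c_2$.

\subsection{Symmetric functions}
Let $e_j(A)$ be the $j$th elementary symmetric function of the eigenvalues of
$A\succeq0$, with $e_0=1$. Write $A=\sum_iv_iv_i^\top$, and let $v_S$ be the exterior
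product of the vectors $v_i$ with $i\in S$. By the Cauchy--Binet formula,
$e_j(A)=\sum_{|S|=j}\|v_S\|^2$. For $0\leq j\leq n-1$ put
\begin{align*}
 p_j(A,g):=e_{j+1}(A+gg^\top)-e_{j+1}(A)=\sum_{|S|=j}\|g\wedge v_S\|^2
 =\|g\|^2e_j(A|_{g^\perp}),
\end{align*}
where $A|_{g^\perp}$ is the restriction of the quadratic form. As a function of $g$, this
is a positive semidefinite quadratic form, and
\begin{align}
 \label{eqn:p-bound}
 p_j(A,g)\leq\|g\|^2e_j(A).
\end{align}
Define
\begin{align*}
 E_j(k)=e_j(A_k),\qquad P_j(k)=p_j(A_k,g_k)=p_j(A_k',g_k),
\end{align*}
and let $\lambda_j=E_j/E_{j-1}$ and $\mu_j=P_j/P_{j-1}$. Up to a factor depending on $n$,
the number $e_j$ is the product of the $j$ largest eigenvalues. So $\lambda_j(k)$ and
$\mu_j(k)$ are comparable to the $j$th largest eigenvalues of $A_k$ and
$A_k|_{g_k^\perp}$. By interlacing, at each index $k$,
\begin{align}
 \label{eqn:interlace}
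 \|A_k\|\gtrsim\lambda_1\gtrsim\mu_1\gtrsim\lambda_2\gtrsim\cdots\gtrsim\lambda_{n-1}
 \gtrsim\mu_{n-1}\gtrsim\max\{\lambda_n,1/\kappa_k\}.
\end{align}
For $\Lambda>0$, the formula for the determinant of a rank-one modification gives
\begin{align}
 \label{eqn:resolvent}
 \begin{split}
 \det(I+A_k/\Lambda)&=\sum_{i=0}^nE_i(k)\Lambda^{-i},\\
 g_k^\top(\Lambda I+A_k)^{-1}g_k\cdot\det(I+A_k/\Lambda)
 &=\sum_{i=0}^{n-1}P_i(k)\Lambda^{-i-1}.
 \end{split}
\end{align}

\begin{lemma}
 Let $\hat g_k=g_k-(g_k^\top s_k/s_k^\top y_k)y_k$. For $1\leq j\leq n$,
 \begin{gather}
  \label{eqn:R0}
  e_j(A_k')=E_j(k)-a_kP_{j-1}(k),\\
  \label{eqn:R1}
  mw_ke_{j-1}(A_k')\leq E_j(k+1)-e_j(A_k')\leq Mw_ke_{j-1}(A_k').
 \end{gather}
 For $1\leq j\leq n-1$,
 \begin{align}
  \label{eqn:R2}
  P_j(k+1)\geq P_j(k)-2\|y_k\|\sqrt{P_j(k)E_j(k)}+mw_k\,p_{j-1}(A_k',\hat g_k).
 \end{align}
\end{lemma}
\begin{proof}
 Equation \eqref{eqn:R0} follows from the definition of $p_{j-1}$. Write
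 $A_k'=\sum_iv_iv_i^\top$ with all $v_i\perp s_k$. The distance of $y_k$ from any
 subspace of $s_k^\perp$ lies between $s_k^\top y_k/\|s_k\|$ and $\|y_k\|$. Hence every
 exterior product $\zeta$ of vectors in $s_k^\perp$ satisfies
 \begin{align}
  \label{eqn:wedge}
  m\|\zeta\|^2\leq\frac{\|y_k\wedge\zeta\|^2}{s_k^\top y_k}\leq M\|\zeta\|^2 .
 \end{align}
 Taking $\zeta=v_S$ and summing over $|S|=j-1$ proves \eqref{eqn:R1}. Similarly,
 \begin{align*}
  P_j(k+1)=p_j(A_k',g_k+y_k)
  +\frac{w_k}{s_k^\top y_k}\sum_{|S|=j-1}\|g_{k+1}\wedge y_k\wedge v_S\|^2 .
 \end{align*}
 Bound the first term from below by the Cauchy--Schwarz inequality and
 \eqref{eqn:p-bound}. In the second, $g_{k+1}\wedge y_k=\hat g_k\wedge y_k$ and
 $\hat g_k\perp s_k$, so \eqref{eqn:wedge} applies with $\zeta=\hat g_k\wedge v_S$. This
 gives \eqref{eqn:R2}.
\end{proof}

\subsection{Two lemmas on windows}
The first lemma limits the progress made while the subtracted rank-one terms are small.

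\begin{lemma}
 \label{lemma:confinement}
 Let $k\leq l$, let $\Lambda>0$ satisfy $\Lambda\geq W(k,l)$, and put
 \begin{align*}
  Q=\Lambda I+A_k,\qquad R=g_k^\top Q^{-1}g_k,\qquad
  C_1=\Big(1+\frac{2M}m\sqrt{2+2M}\Big)^2 .
 \end{align*}
 If $2C_1R\sum_{i=k}^{l-1}a_i\leq1$, then
 \begin{align*}
  \tfrac12Q\preceq\Lambda I+A_l\preceq(1+M)Q,\qquad g_l^\top Q^{-1}g_l\leq C_1R,\qquad
  f_k-f_l\lesssim\Lambda R .
 \end{align*}
\end{lemma}
\begin{proof}
 The upper matrix bound follows from $A_l\preceq A_k+MW(k,l)I$. We prove the other claims
 with $i\in[k,l]$ in place of $l$, by induction on $i$. Assume that
 $g_t^\top Q^{-1}g_t\leq C_1R$ for $k\leq t<i$. Then $g_tg_t^\top\preceq C_1RQ$ for these
 $t$, and \eqref{eqn:A} gives $\Lambda I+A_t\succeq Q/2$ for $k\leq t\leq i$.

 Put $u_t=x_t-x_k$ and $d=\max_{k\leq t\leq i}\|u_t\|$. Since $A_t's_t=0$, for $t<i$ we
 have
 \begin{align}
  \label{eqn:energy}
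  u_{t+1}^\top A_{t+1}u_{t+1}=u_t^\top A_t'u_t+w_t\frac{(y_t^\top u_{t+1})^2}{s_t^\top y_t}
  \leq u_t^\top A_tu_t+Mw_td^2 .
 \end{align}
 As $u_k=0$, it follows that $u_t^\top Qu_t\leq(2+2M)\Lambda d^2$ for $t\leq i$. By
 \eqref{eqn:strong},
 \begin{align*}
  f_k-f_t+\frac m2\|u_t\|^2\leq-g_k^\top u_t\leq d\sqrt{(2+2M)\Lambda R},\qquad
  k\leq t\leq i .
 \end{align*}
 Since $f_t\leq f_k$, this gives $d\leq\frac2m\sqrt{(2+2M)\Lambda R}$ and
 $f_k-f_i\leq\frac4m(1+M)\Lambda R$. Finally,
 $(g_i^\top Q^{-1}g_i)^{1/2}\leq\sqrt R+Md/\sqrt\Lambda\leq\sqrt{C_1R}$.
\end{proof}

Call a positive sequence {\em steady} on a window if its maximum there is $\lesssim$ its
minimum. The second lemma produces windows on which a given sequence is steady.

\begin{lemma}
 \label{lemma:sequence}
 Let $\xi_k>0$ be defined on a window $\cJ$, with $\log(\max\xi_k/\min\xi_k)\lesssim L$
 and $L\geq1$. Let $Z(k,l)\geq0$. Suppose that, for a constant $C\geq1$ and all $k\leq l$
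 in $\cJ$,
 \begin{align}
  \label{eqn:seq1}
  \xi_l+Z(k,l)&\leq C\big(\xi_k+W(k,l)\big),\\
  \label{eqn:seq2}
  W(k,l)&\leq C\xi_l+\xi_k/2 .
 \end{align}
 Then there is a window $\cJ'=[k',l']\subset\cJ$ with $\#\cJ'\gtrsim\#\cJ/L$, on which
 $\xi$ is steady and $Z(k',l')\lesssim\xi_{k'}$.
\end{lemma}
\begin{proof}
 Let $K=4C^2$. We divide $\cJ$ into consecutive blocks. If a block starts at $k$, the
 next one starts at the first $l>k$ with $W(k,l)>K\xi_k$ (a rise) or $\xi_l<\xi_k/K$ (a
 fall). For $i$ in the block we have $\xi_i\geq\xi_k/K$, and
 $\xi_i+Z(k,i)\leq C(1+K)\xi_k$ by \eqref{eqn:seq1}. So it suffices to show that the
 number of blocks is $\lesssim L$.

 Suppose that a rise occurs from $k$ to $l$. For all $i\geq l$ we have
 $W(k,i)\geq\xi_k$, and the hypotheses give
 \begin{align*}
  W(k,i)/(2C)\leq\xi_i\leq2CW(k,i).
 \end{align*}
 Hence $\xi_l\geq2\xi_k$, and $\xi_{i'}\geq\xi_i/K$ whenever $l\leq i\leq i'$. Thus no
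 fall comes after a rise. Each fall at least halves the value at the start of a block, and
 each rise at least doubles it. So there are $\lesssim L$ of each.
\end{proof}

We make two remarks on its use. First, if \eqref{eqn:seq1} holds for all pairs and
\begin{align}
 \label{eqn:seq2-weak}
 W(k,l)\lesssim\xi_l+\eta\max_{k\leq i\leq l}\xi_i
\end{align}
with a sufficiently small constant $\eta>0$, then \eqref{eqn:seq2} holds after enlarging
$C$. Indeed, \eqref{eqn:seq1} bounds the maximum by $C(\xi_k+W(k,l))$.

Second, suppose that nonnegative numbers attached to the steps of a window $\cJ$ have sum
at most $T$, and let $N\geq1$ be an integer. Then some subwindow has at least $\#\cJ/N$
indices and sum at most $T/N$ over its steps. To see this, divide $[0,T]$ into $N$ equal
intervals and group the indices by the interval containing the partial sum. We call this
operation {\em splitting}.

\subsection{The induction}
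We construct windows $\cI=\cI_0\supset\cI_1\supset\cdots\supset\cI_{n-1}$ such that
\begin{enumerate}
 \item[(a)] $E_0,P_0,\ldots,E_j,P_j$ are steady on $\cI_j$;
 \item[(b)] the decrease of $f$ over $\cI_j$ is $\lesssim\bar P_j/\bar E_j$;
 \item[(c)] $\#\cI_j\gtrsim\sqrt{\#\cI_{j-1}}/L^2$ if $j\geq1$.
\end{enumerate}
A bar denotes any one value of a steady sequence on its window. For $j=0$ we have $E_0=1$
and $P_0(k)=\|g_k\|^2\asymp\Delta_{k_0}$, so (a) and (b) hold. Let $1\leq j\leq n-1$ and
suppose that $\cI_{j-1}$ has been found. In each of the next two steps, $\eta\in(0,1]$ is
a small constant fixed at the end of the step. The constants in \eqref{eqn:seq1} and
\eqref{eqn:seq2-weak} will not depend on it.

\medskip
{\em Step 1: making $E_j$ steady.} By (b) and \eqref{eqn:step-sizes}, the steps of
$\cI_{j-1}$ satisfy $\sum\|s_i\|^2\lesssim\bar P_{j-1}/\bar E_{j-1}$. The Cauchy--Schwarz
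inequality and splitting give a window $\cJ_1\subset\cI_{j-1}$ with
$\#\cJ_1\gtrsim\eta\sqrt{\#\cI_{j-1}}$, whose steps satisfy
\begin{align}
 \label{eqn:short}
 \sum\|s_i\|\leq\eta\,(\bar P_{j-1}/\bar E_{j-1})^{1/2}.
\end{align}
On $\cJ_1$ put
\begin{align*}
 \xi_k=\frac{E_j(k)}{\bar E_{j-1}}\asymp\lambda_j(k),\qquad
 Z(k,l)=\frac{\bar P_{j-1}}{\bar E_{j-1}}\sum_{i=k}^{l-1}a_i .
\end{align*}
The logarithmic range of $\xi$ is $\lesssim L$ by \eqref{eqn:interlace}. By
\eqref{eqn:R0} and \eqref{eqn:R1},
\begin{align*}
 E_j(i+1)+a_iP_{j-1}(i)\leq E_j(i)+Mw_iE_{j-1}(i),
\end{align*}
and summation gives \eqref{eqn:seq1}.

We have $\|\hat g_i-g_i\|\lesssim\|s_i\|$. So for small $\eta$, \eqref{eqn:p-bound} and
\eqref{eqn:short} give, at every step of $\cJ_1$,
\begin{align*}
 p_{j-1}(A_i',\hat g_i)^{1/2}\geq P_{j-1}(i)^{1/2}-C\|s_i\|E_{j-1}(i)^{1/2}
 \gtrsim\bar P_{j-1}^{1/2}.
\end{align*}
Also $P_j(i)\lesssim\bar P_{j-1}\xi_i$, because $\mu_j\lesssim\lambda_j$. Thus
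\eqref{eqn:R2} yields
\begin{align*}
 \frac{P_j(i+1)-P_j(i)}{\bar P_{j-1}}\geq
 cw_i-C\|s_i\|\Big(\frac{\bar E_{j-1}}{\bar P_{j-1}}\Big)^{1/2}\xi_i .
\end{align*}
Summing over $k\leq i<l$ and using \eqref{eqn:short}, we get \eqref{eqn:seq2-weak}. Now
fix $\eta$ small enough. Lemma \ref{lemma:sequence} gives a window $\cJ_2\subset\cJ_1$
with $\#\cJ_2\gtrsim\#\cJ_1/L$, on which $E_j$ is steady and whose steps satisfy
$\sum a_i\lesssim\bar E_j/\bar P_{j-1}$.

\medskip
{\em Step 2: making $P_j$ steady.} With a new constant $\eta$, splitting gives a window
$\cJ_3\subset\cJ_2$ with $\#\cJ_3\gtrsim\eta\,\#\cJ_2$, whose steps satisfy
\begin{align}
 \label{eqn:a-small}
 \sum a_i\leq\eta\,\bar E_j/\bar P_{j-1}.
\end{align}
On $\cJ_3$ we now put
\begin{align*}
 \xi_k=\frac{P_j(k)}{\bar P_{j-1}}\asymp\mu_j(k),\qquad
 Z(k,l)=\frac{\bar E_j}{\bar P_{j-1}}(f_k-f_l).
\end{align*}
The logarithmic range of $\xi$ is again $\lesssim L$. For small $\eta$, \eqref{eqn:R0} and
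\eqref{eqn:a-small} give $e_j(A_i')\gtrsim\bar E_j$ at every step of $\cJ_3$. Using
\eqref{eqn:R0} and \eqref{eqn:R1} with $j+1$ in place of $j$, we obtain
\begin{align*}
 \frac{E_{j+1}(i+1)-E_{j+1}(i)}{\bar E_j}\geq cw_i-a_i\frac{\bar P_{j-1}}{\bar E_j}\xi_i .
\end{align*}
Since $E_{j+1}(l)/\bar E_j\asymp\lambda_{j+1}(l)\lesssim\xi_l$, summation gives
\eqref{eqn:seq2-weak}.

To prove \eqref{eqn:seq1}, fix $k\leq l$ in $\cJ_3$ and let $\Lambda=\xi_k+W(k,l)$. The
sequence $\lambda_j$ is steady on $\cJ_3$, and $\xi_i\lesssim\lambda_j(i)$. So
\eqref{eqn:seq2-weak} shows that
\begin{align*}
 \mu_j(k)\lesssim\Lambda\lesssim\lambda_j(k).
\end{align*}
The ratios of consecutive terms in the two sums of \eqref{eqn:resolvent} are
$\lambda_i/\Lambda$ and $\mu_i/\Lambda$. By \eqref{eqn:interlace}, the sums are therefore
comparable to $\bar E_j\Lambda^{-j}$ and $\bar P_{j-1}\Lambda^{-j}$, respectively. Hence
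\begin{align*}
 R=g_k^\top(\Lambda I+A_k)^{-1}g_k\asymp\bar P_{j-1}/\bar E_j .
\end{align*}
By \eqref{eqn:a-small}, Lemma \ref{lemma:confinement} applies if $\eta$ is small. It gives
$Z(k,l)\lesssim\Lambda$. Together with \eqref{eqn:resolvent}, it also gives
\begin{align*}
 P_j(l)\Lambda^{-j-1}\leq g_l^\top(\Lambda I+A_l)^{-1}g_l\cdot\det(I+A_l/\Lambda)
 \lesssim R\det(I+A_k/\Lambda)\asymp\bar P_{j-1}\Lambda^{-j},
\end{align*}
that is, $\xi_l\lesssim\Lambda$. This proves \eqref{eqn:seq1}. Fix $\eta$ small enough.
Lemma \ref{lemma:sequence} then gives a window $\cI_j\subset\cJ_3$ with
$\#\cI_j\gtrsim\#\cJ_3/L$ that satisfies (a), (b) and (c).

\medskip
{\em Step 3: the last window.} Since $A_k's_k=0$, we have by \eqref{eqn:step-sizes}
\begin{align*}
 P_{n-1}(k)=\frac{(g_k^\top s_k)^2}{\|s_k\|^2}\,e_{n-1}(A_k')
 \lesssim(f_k-f_{k+1})E_{n-1}(k).
\end{align*}
So each step of $\cI_{n-1}$ decreases $f$ by $\gtrsim\bar P_{n-1}/\bar E_{n-1}$, and (b)
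gives $\#\cI_{n-1}\lesssim1$. By (c), $\#\cI_{j-1}\lesssim L^4(\#\cI_j)^2$. Applying this
$n-1$ times, we conclude that $\#\cI\lesssim L^{4(2^{n-1}-1)}=L^q$. \qed

\section{Proof of the Second Part of Theorem \ref{theorem:convex}}
\label{appendix:example}
Assume that the integral in \eqref{eqn:integral} is finite, and write $c=c_2$. We first
prescribe the determinants $z_k$, then construct $f$, and finally verify the update.

\medskip
{\em The determinants.} Let $\chi(z)=\log z-(n-\frac12)\log\nu(z)$. Then
$z\chi'(z)=1-(n-\frac12)\beta(z)>1/(2n)$, so $\chi$ is an increasing bijection from
$(0,\infty)$ onto $\Real$. For $k\geq0$ define $z_k$ and $\varepsilon_k$ by
\begin{align*}
 \chi(z_k)=2k\log c,\qquad \varepsilon_k=\nu(z_k)^{-1/2}.
\end{align*}
The derivative of $\log\nu$ with respect to $\chi$ is $\beta/(1-(n-\frac12)\beta)$, which
has modulus at most $2$. Hence
$\varepsilon_k=O\big(\int_{z_{k+1}}^{z_k}\nu^{-1/2}\chi'\,dz\big)$. Moreover,
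\begin{align*}
 \nu^{-1/2}\chi'=\frac1{z\sqrt\nu}+(2n-1)(\nu^{-1/2})',
\end{align*}
and the integral of the last term over $[z,z_0]$ is at most $(2n-1)\varepsilon_0$. It
follows that $\sum_k\varepsilon_k<\infty$. We also have
$\varepsilon_k^{2n-1}=c^{2k}/z_k\geq c^{2k}/z_0$, and so $\inf_kc^{-k}\varepsilon_k>0$.

\medskip
{\em The function and the iterates.} For $k\geq0$ put
\begin{align*}
 d_k=c^k\prod_{i=1}^k(1+\varepsilon_i),\qquad
 \tau_k=c\sum_{i\geq k}d_i\varepsilon_{i+1},\qquad
 \ell_k=(1-c)c^{-k-2}\varepsilon_{k+1},
\end{align*}
and $t_k=\sum_{i<k}\ell_i$. Then $d_k+\tau_k=O(c^k)$ and $\inf_k\ell_k>0$. Furthermore,
\begin{align}
 \label{eqn:d-tau}
 d_{k+1}+\tau_{k+1}=cd_k+\tau_k,\qquad \sum_k(d_k+\tau_k)\ell_k<\infty .
\end{align}
Fix a $C^\infty$ probability density $\rho$ with compact support in $(0,1)$. Let $\phi$
satisfy $\phi'(t)=-(d_0+\tau_0)$ for $t\leq0$ and
\begin{align*}
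 \phi''(t)=\frac{(1-c)d_k}{\ell_k}\,\rho\Big(\frac{t-t_k}{\ell_k}\Big),\qquad
 t_k\leq t\leq t_{k+1}.
\end{align*}
This function is convex and $C^\infty$ on $\Real$, and $\phi''$ is bounded. By
\eqref{eqn:d-tau}, $\phi'(t_k)=-(d_k+\tau_k)$ and $\phi$ is bounded below. Let $\psi$
vanish for $t\leq-1$ and satisfy $\psi''(t)=\rho(t+1)$, so that $\psi\geq0$ and $\psi'=1$
on $[0,\infty)$. With the coordinate vectors $\be_1,\be_2$, define
\begin{align*}
 f(x)=\phi(\be_1^\top x)+\psi(\be_2^\top x).
\end{align*}
It is convex, $C^\infty$ and bounded below, and its Hessian is bounded.

Set $x_0=0$ and $x_{k+1}=x_k+s_k$, where $s_k=\ell_k(\be_1+\tau_k\be_2)$. Then
\begin{gather*}
 g_k=\be_2-(d_k+\tau_k)\be_1,\qquad y_k=(1-c)d_k\be_1,\\
 g_k^\top s_k=-d_k\ell_k,\qquad g_{k+1}^\top s_k=c\,g_k^\top s_k .
\end{gather*}
Thus $\|g_k\|\geq1$, and the strong curvature condition holds. By convexity,
$f_{k+1}-f_k\leq g_{k+1}^\top s_k\leq c_1g_k^\top s_k$, so the steps satisfy
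\eqref{eqn:wolfe}.

\medskip
{\em The matrices.} Let $v_k=\be_2-\tau_k\be_1$, and let $\Pi$ be the orthogonal
projection onto the last $n-2$ coordinates. For $k\geq0$ define
\begin{align}
 \label{eqn:A-example}
 A_{k+1}=\frac{c^k}{d_k}v_kv_k^\top+\Pi+c^{k+2}d_k\varepsilon_{k+1}\be_1\be_1^\top,\qquad
 B_{k+1}=\nu(z_{k+1})A_{k+1}.
\end{align}
These matrices are positive definite. We have $\det A_{k+1}=c^{2k+2}\varepsilon_{k+1}$,
and hence $\det B_{k+1}=z_{k+1}$. The last term of $A_{k+1}$ equals
$w_ky_ky_k^\top/s_k^\top y_k$ with $w_k=\varepsilon_{k+1}^2=1/\nu(z_{k+1})$.

Since $v_k^\top s_{k+1}=-cd_k\varepsilon_{k+1}\ell_{k+1}$ and $g_{k+1}=v_k-cd_k\be_1$, we
get
\begin{align*}
 A_{k+1}s_{k+1}=-c^{k+1}\varepsilon_{k+1}\ell_{k+1}\,g_{k+1}.
\end{align*}
So $s_{k+1}$ is a positive multiple of $-B_{k+1}^{-1}g_{k+1}$, and
$a_{k+1}=c^{k+1}\varepsilon_{k+1}/d_{k+1}$. The leading $2\times2$ block of $A_{k+1}'$ is
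symmetric and annihilates $s_{k+1}$, so it is a multiple of $v_{k+1}v_{k+1}^\top$. The
multiple is its $(2,2)$ entry,
\begin{align*}
 \frac{c^k}{d_k}-\frac{c^{k+1}\varepsilon_{k+1}}{d_{k+1}}=\frac{c^{k+1}}{d_{k+1}} .
\end{align*}
Comparison with \eqref{eqn:A-example} shows that \eqref{eqn:A} holds for all $k\geq1$,
with $\nu_k=\nu(\det B_k)$. Therefore $(x_k,B_k)_{k\geq1}$ satisfies
\eqref{eqn:self-scaling} and \eqref{eqn:theta}. By the uniqueness noted in Section
\ref{sec:potential}, it is a $V$-BFGS run started from $(x_1,B_1)$. \qed

\begin{thebibliography}{99}

\bibitem{albaali}
M.~Al-Baali. Global and superlinear convergence of a restricted class of self-scaling
methods with inexact line searches, for convex functions. {\em Comput. Optim. Appl.},
9:191--203, 1998.

\bibitem{BDM}
C.~G. Broyden, J.~E. Dennis, and J.~J. Mor\'e. On the local and superlinear convergence
of quasi-Newton methods. {\em J. Inst. Math. Appl.}, 12:223--245, 1973.

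\bibitem{BN}
R.~H. Byrd and J.~Nocedal. A tool for the analysis of quasi-Newton methods with
application to unconstrained minimization. {\em SIAM J. Numer. Anal.}, 26:727--739, 1989.

\bibitem{DM}
J.~E. Dennis and J.~J. Mor\'e. A characterization of superlinear convergence and its
application to quasi-Newton methods. {\em Math. Comp.}, 28:549--560, 1974.

\bibitem{DJYZ}
L.~Ding, Q.~Jin, J.~Yang, and B.~Zhou. On the complexity of the BFGS method for smooth
convex optimization without strong convexity. arXiv:2608.16009, 2026.

\bibitem{fletcher}
R.~Fletcher. A new variational result for quasi-Newton formulae. {\em SIAM J. Optim.},
1:18--21, 1991.

\bibitem{JJM}
Q.~Jin, R.~Jiang, and A.~Mokhtari. Non-asymptotic global convergence analysis of BFGS
with the Armijo-Wolfe line search. {\em Advances in Neural Information Processing
Systems}, 37:16810--16851, 2024.

\bibitem{KO1}
T.~Kanamori and A.~Ohara. A Bregman extension of quasi-Newton updates I: An information
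geometrical framework. arXiv:1010.2847, 2010.

\bibitem{KO2}
T.~Kanamori and A.~Ohara. A Bregman extension of quasi-Newton updates II: Convergence and
robustness properties. arXiv:1010.2846, 2010.

\bibitem{DFP}
B.~Liu, Z.~Wang, Z.~Wen, Y.~Yuan, and L.~Zhang. On the nonconvergence of the DFP method.
arXiv:2608.21708, 2026.

\bibitem{NY}
J.~Nocedal and Y.~Yuan. Analysis of a self-scaling quasi-Newton method.
{\em Math. Program.}, 61:19--37, 1993.

\bibitem{OL}
S.~S. Oren and D.~G. Luenberger. Self-scaling variable metric (SSVM) algorithms, Part I.
{\em Management Science}, 20:845--862, 1974.

\bibitem{powell}
M.~J.~D. Powell. Some global convergence properties of a variable metric algorithm for
minimization without exact line searches. In {\em Nonlinear Programming}, SIAM-AMS
Proceedings 9, pages 53--72, 1976.

\bibitem{RN}
A.~Rodomanov and Y.~Nesterov. Rates of superlinear convergence for classical quasi-Newton
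methods. {\em Math. Program.}, 194:159--190, 2022.

\bibitem{xie}
Y.~Xie. BFGS on convex nonsmooth functions: Convergence and failure. arXiv:2611.39599,
2026.

\end{thebibliography}

\end{document}
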